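\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nrm}[1]{\lVert #1\rVert_F}
\begin{document}
\begin{frontmatter}

\title{Exactly Minimax Weighted Least-Squares for the Markov Parameters of Gaussian Linear Systems of Unrestricted Order Started at Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal weighting matrix for least-squares estimation of Markov parameters depends on the unknown noise model. We determine exactly what should replace it when data are finite. The system is on innovations form, with Gaussian innovations, unrestricted order and any spectral radius. It is observed in $N\geq n_u+n_y$ trajectories of length $T$ that start at rest, and the input is white Gaussian, or deterministic with initial samples of full rank. We show that weighted least-squares with an explicitly corrected weighting matrix is exactly minimax, among all estimators, for the squared error weighted by the Fisher information. The reason is that a full-order ARX fit obeys the small-sample laws of static regression: its residual covariance is Wishart, its Markov parameters are conditionally Gaussian and centered at the truth, and Wilks' test is exact, even under unknown strictly causal linear feedback. We also find the confidence region of minimax normalized volume and, for white input, the minimax logarithmic risk in closed form. In that risk, for $N>n_u+n_y$, not knowing the noise model costs a factor of at most $\exp(2n_y/(N-n_u-n_y))$ in input power, whatever the value of $T$.
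\end{abstract}

\begin{keyword}
Non-asymptotic identification, Markov parameters, weighted least-squares, minimax estimation, confidence regions.
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{Sct1}

Finite-sample guarantees have become a central concern in the identification of state-space models. A control designer needs to know what can be concluded from the data at hand, and whether another estimator would have concluded more. In static Gaussian regression both questions have exact answers: least-squares has a known distribution, gives exact $F$-tests, and is minimax, also under random design \citep{Mourtada2022}. For dynamic systems the answers are usually asymptotic, or are bounds that hold after a burn-in.

For fully observed systems, ordinary least-squares (OLS) is optimal up to constants in several regimes \citep{Jedra2023,Tu2024}, and recent bounds match its asymptotic Frobenius error on each instance up to constants \citep{Zhou2026}. For partially observed systems one usually begins with the Markov parameters. Error bounds are available for one trajectory \citep{Simchowitz2019,Oymak2022}, including closed-loop data from unstable plants \citep{AlTawaha2026}, and for multiple trajectories without any stability assumption \citep{Sun2020,Zheng2021}. Asymptotic efficiency can be reached by fitting a high-order ARX model and then applying weighted least-squares (WLS) \citep{Galrinho2019}.

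Exact results are rarer. \cite{Gonzalez2025} derive the exact law of a frequency response estimate under multisine input and white output noise. Sign-perturbed sums give exact coverage for the whole parameter vector of an ARX model of known orders, assuming only symmetric noise \citep{Care2025}. \cite{Campi2010} guarantee coverage of a transfer function under nearly arbitrary noise when the user selects the input, and \cite{Dufour2000} obtain exact tests for autoregressions by splitting the sample. None of these works identifies an optimal estimator when the noise dynamics are unknown.

Our starting point is \cite{He2024}, who point out that an optimal algorithm for partially observed systems is not known. They study $N$ rollouts of length $T$ from a system on innovations form. For WLS with the true noise model they prove a smaller error bound than that of OLS, which requires $N>8n_uT$. An estimated noise model is treated through orders of magnitude in $N$. This leaves three questions. Which implementable estimator is best for a given $N$? How uncertain is the estimate? How much is lost by not knowing the weighting matrix?

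We answer these questions exactly in the same model, that is, with Gaussian innovations and zero initial state. We need $N\geq n_u+n_y$ and a white Gaussian input, or a deterministic one whose initial samples have full rank. Worst cases are taken over systems of all orders.
\begin{enumerate}
\item The Markov parameters of a full-order ARX fit are conditionally Gaussian and centered at the true values, and the residual covariance is Wishart (Theorem~\ref{Th1}).
\item WLS with a closed-form weighting matrix is minimax among all estimators for the Fisher-weighted squared error (Theorem~\ref{Th2}). At every single system, its risk is also no larger than that of the estimator of \cite{He2024} with recursively computed weights.
\item Wilks' test gives exact confidence regions for any number of leading Markov parameters, in open loop and under strictly causal linear feedback (Theorem~\ref{Th3}). In open loop we also find the region of minimax normalized volume (Theorem~\ref{Th4}).
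\item For white input the minimax logarithmic risk has a closed form. For $N>n_u+n_y$, the cost per parameter of the unknown noise model is bounded uniformly in $T$ (Theorem~\ref{Th5}).
\end{enumerate}
We know of no earlier estimator of Markov parameters that is exactly minimax when the noise dynamics are unknown.

\cite{He2024} use the fact that triangular Toeplitz matrices commute. We use the fact that the invertible ones, also in block form, are a group. The unknown system is then itself a group element acting on white noise. Once this is seen, classical tools apply: best equivariant estimation \citep{Pitman1939}, conditioning in transformation models \citep{Fraser1968,Eaton1989}, the Hunt--Stein argument \citep{Kiefer1957} and its version for logarithmic loss \citep{Liang2004}, and the triangular group of \cite{James1961}. We prove the forms of these results that we need.

Section~\ref{Sct2} states the problem. Section~\ref{Sct3} derives the exact distribution and the minimax estimator. Section~\ref{Sct4} treats confidence regions and the cost of estimating the weighting matrix. Examples follow in Section~\ref{Sct5}, and Section~\ref{Sct6} concludes.

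Notations: $\nrm{X}$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\col(\cdot)$ stacks matrices vertically. The Gram matrix of $X$ is $XX^\top$. Cholesky factors are lower triangular with positive diagonal. $\mathcal{W}_p(\nu,\Sigma)$ is the Wishart law with $\nu$ degrees of freedom, $\Gamma$ is the gamma function, and $\lambda(x)=\E\log\chi^2_x=\log 2+\Gamma'(x/2)/\Gamma(x/2)$. An empty matrix has determinant one.

\section{Problem Statement} \label{Sct2}

The data are $N$ independent rollouts, for $0\leq t\leq T-1$, of
\begin{subequations} \label{E1}
\begin{align}
x_{t+1}&=Ax_t+Bu_t+Ke_t, \qquad x_0=0,\\
y_t&=Cx_t+Du_t+e_t,
\end{align}
\end{subequations}
where $u_t\in\mathbb{R}^{n_u}$, $y_t\in\mathbb{R}^{n_y}$, and the $e_t$ are independent $\mathcal{N}(0,\Sigma)$ with $\Sigma\succ0$. The matrices $A,B,C,D,K,\Sigma$ and the order are unknown. Neither $A$ nor $A-KC$ has to be stable. We abbreviate
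\begin{equation*}
\begin{gathered}
p=n_y,\quad q=n_u,\quad m=p+q,\quad d=pqT,\\
k=qT+p(T-1),\quad \nu=NT-k=(N-m)T+p .
\end{gathered}
\end{equation*}
The Markov parameters are
\begin{align*}
G&=\begin{bmatrix}D&CB&\cdots&CA^{T-2}B\end{bmatrix},\\
H&=\begin{bmatrix}I&CK&\cdots&CA^{T-2}K\end{bmatrix},
\end{align*}
and the aim is to estimate the $d$ entries of $G$.

A \emph{signal} is a matrix $X$ with $NT$ columns, which lists the rollouts one after another. Its $N$ columns at time $t$ are denoted by $X(t)$. The input, output and innovation signals are $u$, $Y$ and $e$. Let $J=I_N\otimes J_T$, where the $T\times T$ matrix $J_T$ has ones on its first superdiagonal and zeros elsewhere. Then $XJ$ is $X$ delayed by one step. Put
\begin{equation} \label{E2}
\begin{gathered}
\Xi(X)=\col(XJ,\dots,XJ^{T-1}),\\
U=\col(u,\Xi(u)),\qquad \Phi(X)=\col(U,\Xi(X)).
\end{gathered}
\end{equation}
The matrix $\Phi(X)$ has $k$ rows.

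A \emph{filter} is a matrix polynomial $F=\sum_{j<T}F_jz^j$, identified with $[F_0\ \cdots\ F_{T-1}]$. We write $F*F'$ for the product modulo $z^T$, and $F*X=\sum_jF_jXJ^j$ for a filtered signal. Then $F*(F'*X)=(F*F')*X$ and $G*u=GU$. A square filter has an inverse $F^{-1}$ if and only if $F_0$ is invertible. Constant matrices are filters of degree zero.

Let $F_0$ be the Cholesky factor of $\Sigma$, let $F=H*F_0$, and write $e=F_0\varepsilon$. The entries of $\varepsilon$ are independent $\mathcal{N}(0,1)$, and \eqref{E1} becomes
\begin{equation} \label{E3}
Y=GU+F*\varepsilon=:\theta\cdot\varepsilon,\qquad \theta=(G,F).
\end{equation}
Let $\Theta$ be the set of all pairs $(G,F)$ in which $F_0$ is a Cholesky factor. Each pair comes from a system \eqref{E1}, for instance a shift register of order $p(T-1)$. So $\Theta$ is exactly the parameter set. It is a group under
\begin{equation} \label{E4}
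(G,F)(G',F')=(G+F*G',\,F*F'),
\end{equation}
and $\theta\cdot X=GU+F*X$ is an action of this group on signals.

\begin{assum} \label{As1}
We have $N\geq m$. The input is either deterministic with $\operatorname{rank}u(0)=q$, or \emph{white}, meaning that its entries are independent $\mathcal{N}(0,\sigma_u^2)$ and independent of $e$.
\end{assum}

A white input meets the rank condition almost surely. In that case, risks are averaged over $u$, and every conditional law is understood to be conditional on $u$ as well.

An estimate $g$ of $G$ is judged by
\begin{equation} \label{E5}
\ell(\theta,g)=\nrm{F^{-1}*((g-G)U)}^2 .
\end{equation}
This is the squared error weighted by the Fisher information for $G$. For $p=1$ it equals $(g-G)UW^*U^\top(g-G)^\top/\Sigma$, where
\begin{equation} \label{E6}
W^*=(\mathcal{K}_H^\top\mathcal{K}_H)^{-1},\qquad \mathcal{K}_H=\textstyle\sum_jH_jJ^j,
\end{equation}
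is the optimal weighting matrix of \cite{He2024}. WLS with the true noise model has risk $d$ at every system. Some normalization of this kind is necessary, since scaling the noise makes the worst-case unweighted error infinite.

\section{Identifying Markov Parameters} \label{Sct3}

\subsection{Plug-In Weighted Least-Squares} \label{Sct3.1}

We first fit an ARX model with all $T-1$ lags to all $NT$ samples:
\begin{equation} \label{E7}
\begin{split}
[\hat b\ \ \hat a]&=Y\Phi(Y)^\top\big(\Phi(Y)\Phi(Y)^\top\big)^{-1},\\
r&=Y-\hat bU-\hat a\,\Xi(Y),\qquad S=rr^\top=LL^\top,
\end{split}
\end{equation}
where $L$ is the Cholesky factor. Regarding $\hat a$ as a filter with zero constant term, set
\begin{equation} \label{E8}
\begin{gathered}
\hat H=(I-\hat a)^{-1},\quad \hat G=\hat H*\hat b,\quad \hat F=\hat H*L,\\
\hat\theta=(\hat G,\hat F),\qquad \omega=L^{-1}r .
\end{gathered}
\end{equation}
The inversion is the recursion of \cite{Juang1993}. By construction,
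\begin{equation} \label{E9}
Y=\hat GU+\hat H*r=\hat\theta\cdot\omega,\qquad \omega\omega^\top=I .
\end{equation}
Because $rU^\top=0$, the estimate $\hat G$ minimizes $\nrm{\hat H^{-1}*(Y-gU)}^2$. It is therefore WLS with $\hat H$ in place of $H$.

Let $\mathcal{X}$ be the set of $p$-row signals $X$ for which $\col(u(0),X(0))$ has rank $m$. This set is open and its complement is Lebesgue null. We regard $r,S,L,\omega,\hat\theta$ as functions on $\mathcal{X}$.

\begin{lem} \label{Lma1}
Let $X\in\mathcal{X}$ and $\theta=(G,F)\in\Theta$.
\begin{enumerate}
\item[(a)] The matrix $\col(\Phi(X),X)$ has full row rank, so \eqref{E7} and \eqref{E8} are well defined. Also $\theta\cdot X\in\mathcal{X}$, and the map $\theta\mapsto\theta\cdot X$ is injective.
\item[(b)] For a block triangular matrix $\mathcal{T}_F$ with diagonal blocks $F_0$, we have $\Xi(F*X')=\mathcal{T}_F\Xi(X')$ for all signals $X'$, and
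\begin{equation*}
\Phi(\theta\cdot X)=\begin{bmatrix}I&0\\ \star&\mathcal{T}_F\end{bmatrix}\Phi(X).
\end{equation*}
\item[(c)] We have $L(\theta\cdot X)=F_0L(X)$, $\omega(\theta\cdot X)=\omega(X)$ and $\hat\theta(\theta\cdot X)=\theta\,\hat\theta(X)$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $w=\col(u,X)$, and suppose that $\sum_jc_jwJ^j=0$ for row vectors $c_j$ that are not all zero. If $c_t$ is the first nonzero one, the columns at time $t$ give $c_tw(0)=0$, which is impossible. This proves the rank claim. Injectivity follows, since $\theta\cdot X$ is a combination of these rows with coefficients $(G,F)$. The identity $(\theta\cdot X)(0)=G_0u(0)+F_0X(0)$ completes (a).

Block $j$ of $\Xi(F*X')$ is $\sum_lF_lX'J^{j+l}$, and the row space of $U$ is invariant under $J$. This gives (b).

By (b), $\Phi(\theta\cdot X)$ and $\Phi(X)$ have the same row space. It contains the rows of $\theta\cdot X-F_0X$, so $r(\theta\cdot X)=F_0r(X)$. The claims for $L$ and $\omega$ follow by uniqueness of the Cholesky factor. Finally, both $\hat\theta(\theta\cdot X)$ and $\theta\hat\theta(X)$ send $\omega(X)\in\mathcal{X}$ to $\theta\cdot X$, so they agree by (a). \hfill $\blacksquare$
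\end{pf}

Define the normalized error
\begin{equation} \label{E10}
\begin{gathered}
Z=(Z_G,Z_F)=\theta^{-1}\hat\theta,\qquad Z_F=\textstyle\sum_jZ_jz^j,\\
\Delta=\begin{bmatrix}Z_G&Z_1&\cdots&Z_{T-1}\end{bmatrix}\in\mathbb{R}^{p\times k},
\end{gathered}
\end{equation}
and let $M=\Phi(\omega)\Phi(\omega)^\top$. Although the regressors in \eqref{E7} contain lagged outputs, the error has the same form as in static regression.

\begin{thm} \label{Th1}
Under Assumption~\ref{As1}, the law of $(Z,\omega)$ is the same for every system \eqref{E1}. Moreover:
\begin{enumerate}
\item[(a)] Given $\omega$, the rows of $\Delta$ are independent $\mathcal{N}(0,M^{-1})$.
\item[(b)] The matrix $Z_0$ is independent of $(\Delta,\omega,u)$. Its entries are independent, with $(Z_0)_{ii}^2\sim\chi^2_{\nu+1-i}$ and $(Z_0)_{ij}\sim\mathcal{N}(0,1)$ for $i>j$.
\item[(c)] The matrix $S\sim\mathcal{W}_p(\nu,\Sigma)$ is independent of $(\hat G,\omega)$. Given $r$, the pair $(\hat G,\hat H)$ is Gaussian with mean $(G,H)$.
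\end{enumerate}
\end{thm}
\begin{pf}
Fix $u$. Lemma~\ref{Lma1}(c) gives $Z=\hat\theta(\varepsilon)$ and $\omega=\omega(\varepsilon)$, which proves the first claim. We now change variables from $\varepsilon$ to $(Z,\omega)$.

Let $\Omega$ be the closed subset of $\mathcal{X}$ on which $\hat\theta$ is the identity. By Lemma~\ref{Lma1}, the map $X\mapsto(\hat\theta(X),\omega(X))$ is a homeomorphism from $\mathcal{X}$ onto $\Theta\times\Omega$, with inverse $(Z,\omega)\mapsto Z\cdot\omega$. It turns the group action into left multiplication in the first factor.

The affine map $X\mapsto\theta\cdot X$ is triangular in time and has Jacobian $(\det F_0)^{NT}$. Hence the locally finite measure $(\det L(X))^{-NT}dX$ is invariant. Consider its image on $\Theta\times\Omega$. Fixing a relatively compact Borel set in the second factor leaves a locally finite, left-invariant measure on $\Theta$, which must be a multiple of the left Haar measure $\mu$. So the image is a product measure, and
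\begin{equation} \label{E11}
dX=(\det Z_0)^{NT}\mu(dZ)\,\mu_\Omega(d\omega)
\end{equation}
for some measure $\mu_\Omega$ on $\Omega$.

In the coordinates $(\Delta,Z_0)$, left multiplication by $(G,F)$ is affine and block triangular. Each of the $k$ columns of $\Delta$ contributes $\det F_0$ to the Jacobian, and column $j$ of $Z_0$ contributes $\prod_{i\geq j}(F_0)_{ii}$. We may therefore take
\begin{equation*}
\mu(dZ)=\textstyle\prod_{i=1}^p(Z_0)_{ii}^{-k-i}\,d\Delta\,dZ_0 .
\end{equation*}

Next, $\varepsilon=Z\cdot\omega=Z_0\omega+\Delta\Phi(\omega)$. The normal equations give $\omega\Phi(\varepsilon)^\top=0$, and Lemma~\ref{Lma1}(b) turns this into
\begin{equation} \label{E12}
\omega\Phi(\omega)^\top=0 .
\end{equation}
Thus $\nrm{\varepsilon}^2=\nrm{Z_0}^2+\tr(\Delta M\Delta^\top)$. With respect to $d\Delta\,dZ_0\,\mu_\Omega(d\omega)$, the joint density is proportional to
\begin{equation*}
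e^{-\tr(\Delta M\Delta^\top)/2}\;e^{-\nrm{Z_0}^2/2}\textstyle\prod_{i}(Z_0)_{ii}^{\nu-i}.
\end{equation*}
This proves (a) and (b).

Since $L=F_0Z_0$, part (b) is Bartlett's decomposition of $S$. Finally, $\hat\theta=\theta Z$ reads
\begin{equation*}
\hat G=G+F*Z_G,\quad \hat H=H+F*(Z_F-Z_0)*L^{-1}.
\end{equation*}
Conditioning on $r$ fixes $(Z_0,\omega)$, and both errors are then linear in $\Delta$. This proves (c). \hfill $\blacksquare$
\end{pf}

\begin{rem} \label{rem1}
Besides the rank condition, the proofs use only that the row space of $U$ is invariant under $J$. They hold unchanged for $q=0$. They also hold for the subgroup $\Theta_s$ on which $G_0=\dots=G_{s-1}=0$, if the regressor $U$ is replaced by $U_s=\col(uJ^s,\dots,uJ^{T-1})$ and $\nu$ by $\nu+qs$. They do not cover ARX fits of lower order, whose polynomials are not closed under multiplication.
\end{rem}

Theorem~\ref{Th1} also describes the Gram determinant of random Toeplitz regressors. For a signal $w$, let $\mathcal{D}(w)$ be the determinant of the Gram matrix of $\col(w,\Xi(w))$.

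\begin{lem} \label{Lma2}
Let $w$ have $j\leq N$ rows and independent $\mathcal{N}(0,1)$ entries. Then
\begin{equation} \label{E13}
\E\log\mathcal{D}(w)=\gamma_j:=\sum_{t=1}^T\sum_{i=1}^j\lambda\big((N-j)t+i\big).
\end{equation}
If $N\geq j+2$, then $\E\,\mathcal{D}(w)^{-1}<\infty$.
\end{lem}
\begin{pf}
Let $\mathcal{D}_t$ and $\sigma_t$ be the values of $\mathcal{D}$ and $\det S$ computed, with no input, from the first $t$ samples of each rollout of $w$. Put $\mathcal{D}_0=1$. At horizon $t$ the Gram determinant of $\Xi(w)$ is $\mathcal{D}_{t-1}$, so a Schur complement gives $\mathcal{D}_t=\mathcal{D}_{t-1}\sigma_t$. By Theorem~\ref{Th1} with $q=0$, $\sigma_t$ is a product of independent $\chi^2_{(N-j)t+i}$ variables, $1\leq i\leq j$. This proves \eqref{E13}.

By Lemma~\ref{Lma1}, $I_t=\sigma_t^{t-1}/\mathcal{D}_{t-1}$ is invariant under the group at horizon $t$. It is thus a function of the corresponding $\omega$, and is independent of $\sigma_t$. Hence
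\begin{equation*}
\E\mathcal{D}_{t-1}^{-1}=\E I_t\;\E\sigma_t^{1-t},\qquad \E\mathcal{D}_{t}^{-1}=\E I_t\;\E\sigma_t^{-t}.
\end{equation*}
For $N\geq j+2$ we have $(N-j)t+1>2t$, so $\E\sigma_t^{-t}<\infty$. The second claim follows by induction on $t$. \hfill $\blacksquare$
\end{pf}

\subsection{Minimax Weighted Least-Squares} \label{Sct3.2}

The plug-in estimator treats $\hat H$ as exact. The optimal estimator also accounts for the uncertainty in $\hat a$. With $\Pi=I-U^\top(UU^\top)^{-1}U$, let
\begin{equation*}
P=\big(\Xi(Y)\Pi\,\Xi(Y)^\top\big)^{-1},\quad Q=\diag(\nu+p+1-2i)_{i=1}^p .
\end{equation*}
Since $\nu\geq p$, the quadratic form
\begin{equation} \label{E14}
\mathcal{J}(X)=\nrm{Q^{1/2}(\hat F^{-1}*X)}^2+p\,\nrm{P^{1/2}\,\Xi(X)}^2
\end{equation}
is positive definite. Our estimator is the WLS solution
\begin{equation} \label{E15}
G^\circ=\arg\min_g\ \mathcal{J}(Y-gU).
\end{equation}
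For a single output, with $\hat W$ given by \eqref{E6} at $\hat H$, this is
\begin{equation} \label{E16}
\begin{split}
G^\circ&=YW^\circ U^\top(UW^\circ U^\top)^{-1},\\
W^\circ&=\hat W+\frac{S}{\nu}\sum_{i,j=1}^{T-1}P_{ij}\,J^i(J^j)^\top .
\end{split}
\end{equation}
The correction is built from $(S/\nu)P$, the usual least-squares covariance estimate for $\hat a$.

We call an estimator \emph{equivariant} if $g(\theta\cdot X)=G+F*g(X)$ for all $\theta$ and $X$. Our main result is the following.

\begin{thm} \label{Th2}
Let Assumption~\ref{As1} hold, and put
\begin{equation} \label{E17}
\hat R=\mathcal{J}(Y-G^\circ U)-pNT+2d .
\end{equation}
\begin{enumerate}
\item[(a)] For every $\theta$, $\E_\theta[\ell(\theta,G^\circ)\mid\omega]=\hat R$. The risk $R^\circ=\E\hat R$ does not depend on the system.
\item[(b)] Every equivariant estimator $g$ has $\E_\theta[\ell(\theta,g)\mid\omega]\geq\hat R$ at every $\theta$, with equality only where $g=G^\circ$.
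\item[(c)] Every estimator $g$, equivariant or not, has
\begin{equation} \label{E18}
\sup_{\theta\in\Theta}\E_\theta\big[\mathbf{1}_{\mathcal{E}}\,\ell(\theta,g)\big]\geq\E\big[\mathbf{1}_{\mathcal{E}}\hat R\big]
\end{equation}
for every event $\mathcal{E}$ determined by $(u,\omega)$. In particular, $G^\circ$ is minimax and $R^\circ$ is the minimax risk.
\item[(d)] If the input is white and $N\geq m+2$, then $R^\circ<\infty$ for every $T$.
\end{enumerate}
\end{thm}

Since $\hat R$ is finite almost surely, \eqref{E18} is informative even outside case (d). Its proof uses priors under which $\hat\theta$ says almost nothing about its own error.

\begin{lem} \label{Lma3}
Let Assumption~\ref{As1} hold. For a prior $\varpi$ on $\Theta$, let $\mathbb{P}$ be the law of $(\hat\theta,Z,\omega,u)$ when $\theta\sim\varpi$. Let $\mathbb{Q}$ be the law under which $(Z,\omega,u)$ is unchanged and $\hat\theta\sim\varpi$ is independent of it. For every $\eta>0$ there is a prior with $\E_{\mathbb{P}}\log(d\mathbb{P}/d\mathbb{Q})\leq\eta$.
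\end{lem}
\begin{pf}
Write $F=\bar F*E$, where $E=\diag(e^{x_1},\dots,e^{x_p})$ and $\bar F_0$ has unit diagonal. As coordinates $x_1,x_2,\dots$ on $\Theta$, take first $x_1,\dots,x_p$. Take next the free entries of $\bar F$, by increasing lag and, within a lag, by decreasing column index. Take the entries of $G$ last.

Factor $Z_F=\bar Z_F*E_Z$ in the same way. Right multiplication by $Z$ maps
\begin{equation*}
E\mapsto EE_Z,\quad \bar F\mapsto\bar F*(E*\bar Z_F*E^{-1}),
\end{equation*}
and $G\mapsto G+F*Z_G$. The filter in parentheses has a unit lower triangular constant term. Each coordinate therefore changes as
\begin{equation*}
x_j\mapsto x_j+\varphi_j(x_1,\dots,x_{j-1};Z).
\end{equation*}
This map preserves Lebesgue measure. So if $\varpi$ is a positive density, then $d\mathbb{P}/d\mathbb{Q}=\varpi(\theta)/\varpi(\theta Z)$. For the choice $\varpi=\prod_jb_j^{-1}(1+|x_j|/b_j)^{-3}$,
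\begin{equation} \label{E19}
\log\frac{d\mathbb{P}}{d\mathbb{Q}}\leq3\sum_j\log\Big(1+\frac{|\varphi_j|}{b_j}\Big).
\end{equation}

We claim that $\E\log(1+|\varphi_j|)<\infty$. For $j\leq p$ we have $\varphi_j=\log(Z_0)_{jj}$. For $j>p$, $\varphi_j$ is a polynomial in $e^{\pm x_1},\dots,e^{\pm x_p}$, the other earlier coordinates, the entries of $Z$, and the $1/(Z_0)_{ii}$. The variables $x_i$ and $\log(Z_0)_{ii}$ are integrable. Further, $Z=\hat\theta(\varepsilon)$, where $\hat G$ and $\hat H$ are rational in $(u,\varepsilon)$ and $\nrm{L}\leq\nrm{\varepsilon}$. The claim follows because the logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable.

The law of $\varphi_j$ depends on the prior only through $b_1,\dots,b_{j-1}$. By dominated convergence, we can choose $b_1,b_2,\dots$ in turn so that each term in \eqref{E19} has arbitrarily small mean. \hfill $\blacksquare$
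\end{pf}

\begin{pf}
(Theorem~\ref{Th2}.) Write a candidate as $g=\hat G+\hat F*\psi$. Then
\begin{equation} \label{E20}
\begin{gathered}
Y-gU=\hat F*(\omega-\psi U),\qquad \ell(\theta,g)=\nrm{\xi_\psi}^2,\\
\xi_\psi:=(Z_G+Z_F*\psi)U=Z_0\psi U+\Delta\Phi(\psi U).
\end{gathered}
\end{equation}
We first show that, for fixed $\psi$, the cost in \eqref{E15} and the conditional risk differ by a constant.

Partition $M$ as in \eqref{E2}. Theorem~\ref{Th1} gives $\E Z_0^\top Z_0=Q$. For a fixed signal $X$ it then gives
\begin{equation*}
\begin{split}
\E\big[\nrm{Z_F*X}^2\mid\omega\big]={}&\nrm{Q^{1/2}X}^2\\
&+p\tr\big(\Xi(X)^\top[M^{-1}]_{22}\,\Xi(X)\big),
\end{split}
\end{equation*}
where $[M^{-1}]_{22}=(\Xi(\omega)\Pi\,\Xi(\omega)^\top)^{-1}$. By Lemma~\ref{Lma1}(b), $\Xi(Y)\Pi=\mathcal{T}_{\hat F}\Xi(\omega)\Pi$, so $[M^{-1}]_{22}=\mathcal{T}_{\hat F}^\top P\,\mathcal{T}_{\hat F}$. Therefore
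\begin{equation} \label{E21}
\E\big[\nrm{Z_F*X}^2\mid\omega\big]=\mathcal{J}(\hat F*X).
\end{equation}

Take $X=\omega-\psi U$, for which $Z_F*X=\varepsilon-\xi_\psi$. We have $\E[\nrm{\varepsilon}^2\mid\omega]=p\nu+pk=pNT$. For the cross term, note that the rows of $\xi_\psi$ and of $\Xi(\psi U)$ lie in the row space of $U$. Hence $\omega\xi_\psi^\top=0$, and
\begin{equation*}
\Phi(\psi U)=\mathcal{B}\,\Phi(\omega),\qquad \mathcal{B}=\begin{bmatrix}I_{qT}&0\\ \star&0\end{bmatrix}.
\end{equation*}
Since $\Delta$ is conditionally centered and independent of $Z_0$,
\begin{equation*}
\E[\langle\varepsilon,\xi_\psi\rangle\mid\omega]=p\tr(M\mathcal{B}^\top M^{-1})=pqT=d .
\end{equation*}
Expanding the square in \eqref{E21} yields
\begin{equation} \label{E22}
\E\big[\nrm{\xi_\psi}^2\mid\omega\big]=\mathcal{J}(Y-gU)-pNT+2d .
\end{equation}

The left side is a strictly convex quadratic in $\psi$ that depends only on $(u,\omega)$. Its minimizer is thus a function of $(u,\omega)$, and by \eqref{E22} it corresponds to $G^\circ$. This proves (a). An equivariant estimator has $\psi=g(\omega)$ by \eqref{E9}, which proves (b).

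For an arbitrary estimator, $\psi$ is a function of $(\hat\theta,\omega,u)$. For $c>0$ let
\begin{equation*}
R_c=\inf_\psi\E\big[\min(\nrm{\xi_\psi}^2,c)\mid\omega\big].
\end{equation*}
By Lemma~\ref{Lma3} and Pinsker's inequality, the left side of \eqref{E18} is at least
\begin{equation*}
\E_{\mathbb{Q}}\big[\mathbf{1}_{\mathcal{E}}\min(\nrm{\xi_\psi}^2,c)\big]-c\sqrt{\eta/2}.
\end{equation*}
Under $\mathbb{Q}$, conditioning on $\hat\theta$ does not alter the law of $Z$ given $\omega$, so this expectation is at least $\E[\mathbf{1}_{\mathcal{E}}R_c]$. Let $\eta\to0$. By monotone convergence, (c) follows once we show that $R_c\uparrow\hat R$ as $c\to\infty$.

Clearly $R_c\leq\hat R$. Let $\psi_c$ attain $R_c$ to within $1/c$. If $\nrm{\psi_c}\to\infty$ along a subsequence, then $\nrm{\xi_{\psi_c}}\to\infty$ for every $Z$, because $Z_F$ is invertible and $U$ has full row rank. Fatou's lemma would then contradict $R_c\leq\hat R$. So a subsequence converges to some $\psi$, and Fatou's lemma gives $\lim R_c\geq\E[\nrm{\xi_\psi}^2\mid\omega]\geq\hat R$.

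For (d), we may take $Y=\varepsilon$ and $\sigma_u=1$, as neither choice affects $\hat R$. Setting $\psi=0$ gives $\hat R\leq p\tr(M_{11}[M^{-1}]_{11})$. The $qT$ eigenvalues of this product are at least one, so each is at most its determinant. With $w=\col(u,\varepsilon)$,
\begin{equation*}
\begin{split}
\frac{\hat R}{d}&\leq\frac{\det M_{11}\det M_{22}}{\det M}\\
&=\frac{\det(UU^\top)\det(\Xi(r)\Xi(r)^\top)\det S}{\mathcal{D}(w)}\leq\frac{\nrm{w}^{2mT}}{\mathcal{D}(w)} .
\end{split}
\end{equation*}
For the equality, replace $\omega$ by $r$, which leaves the ratio unchanged. Then use that $\Phi(r)$ and $\Phi(\varepsilon)$ have the same Gram determinant, by Lemma~\ref{Lma1}(b) and $\hat H_0=I$. The last step is Hadamard's inequality. The final ratio depends only on the direction of $w$, so it is independent of $\nrm{w}$. Its mean multiplied by $\E\nrm{w}^{-2mT}>0$ equals $\E\mathcal{D}(w)^{-1}$, which is finite by Lemma~\ref{Lma2}. \hfill $\blacksquare$
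\end{pf}

\begin{rem} \label{rem2}
\cite{He2024} regress the last output of each rollout on the inputs and the earlier outputs. Their recursive algorithm inverts this predictor to obtain an estimate $H'$, which is then used in WLS. Whenever their regression has a unique solution, substitution shows that $H'(\theta\cdot X)=F*H'(X)*F_0^{-1}$. The resulting estimate is
\begin{equation*}
H'*\big((H'^{-1}*Y)U^\top(UU^\top)^{-1}\big),
\end{equation*}
which is therefore equivariant. By Theorem~\ref{Th2}(b), its risk under \eqref{E5} is at least that of $G^\circ$ at every system.
\end{rem}

\begin{rem} \label{rem3}
The supremum in \eqref{E18} runs over all orders. An estimator that exploits a known small order can do better on that smaller class. For $p>1$, $G^\circ$ is defined relative to an ordering of the outputs, like the covariance estimator of \cite{James1961}. Every ordering gives a minimax estimator.
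\end{rem}

\section{Quantifying the Uncertainty} \label{Sct4}

\subsection{Exact Confidence Regions} \label{Sct4.1}

Fix $1\leq s\leq T$. Let $g$ be a candidate for $[G_0\ \cdots\ G_{s-1}]$, padded with zeros. Regress $Y-gU$ on $\col(U_s,\Xi(Y-gU))$, and let $S_s(g)$ be the Gram matrix of the residual. The statistic of \cite{Wilks1932} is
\begin{equation} \label{E23}
\Lambda_s(g)=\det S/\det S_s(g).
\end{equation}

\begin{thm} \label{Th3}
Under Assumption~\ref{As1}, at the true value of $g$ and for every system \eqref{E1},
\begin{equation} \label{E24}
\Lambda_s(g)\sim\prod_{i=1}^p\mathrm{Beta}\Big(\frac{\nu+1-i}{2},\frac{qs}{2}\Big),
\end{equation}
with independent factors. If $c_\alpha$ is the $\alpha$-quantile of this law, the region $\{g:\Lambda_s(g)\geq c_\alpha\}$ has coverage exactly $1-\alpha$.

The same holds in closed loop with $u=\rho+K_c*Y$, where $K_c$ is a filter with zero constant term and $\rho$ satisfies Assumption~\ref{As1} in place of $u$. Neither $K_c$ nor $\rho$ needs to be known.
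\end{thm}
\begin{pf}
Fix $u$. At the true $g$, the signal $X=Y-gU$ equals $\theta'\cdot\varepsilon$ for some $\theta'\in\Theta_s$, and $S(X)=S(Y)$. By Remark~\ref{rem1}, $S_s\sim\mathcal{W}_p(\nu+qs,\Sigma)$, and $S_s$ is independent of the normalized residual $\omega_s$ of the restricted regression.

An element of $\Theta_s$ multiplies both $\det S$ and $\det S_s$ by $(\det F_0)^2$. So $\Lambda_s$ is constant on the orbits of $\Theta_s$. It is therefore a function of $\omega_s$, and is independent of $S_s$. For $a>0$ this gives
\begin{equation*}
\begin{split}
\E\Lambda_s^a&=\frac{\E(\det S)^a}{\E(\det S_s)^a}\\
&=\prod_{i=1}^p\frac{\Gamma(\frac{\nu+1-i}{2}+a)\,\Gamma(\frac{\nu+qs+1-i}{2})}{\Gamma(\frac{\nu+1-i}{2})\,\Gamma(\frac{\nu+qs+1-i}{2}+a)} .
\end{split}
\end{equation*}
These are the moments of \eqref{E24}. They determine the law, since the two regressions are nested and $0<\Lambda_s\leq1$.

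In closed loop, $u=(I-K_c*G)^{-1}*(\rho+K_c*F*\varepsilon)$. The filter applied to $\rho$ is invertible, and the one applied to $\varepsilon$ has zero constant term. Together with Lemma~\ref{Lma1}(b), which is purely algebraic, this shows that
\begin{equation*}
\begin{gathered}
\col(U_s,\Xi(X)),\qquad \col(U_s,\Xi(\varepsilon)),\\
\col(\rho J^s,\dots,\rho J^{T-1},\Xi(\varepsilon))
\end{gathered}
\end{equation*}
have the same row space. This space contains the rows of $X-F_0\varepsilon$. The argument applies to $s=0$ too. Hence $S$ and $S_s(g)$ coincide with their values in an open-loop experiment with input $\rho$ and output $F_0\varepsilon$, to which the first part applies. \hfill $\blacksquare$
\end{pf}

\begin{rem} \label{rem4}
For $p=1$, \eqref{E24} says that $\nu(S_s(g)-S)/(qsS)$ has the $F$-distribution with $(qs,\nu)$ degrees of freedom. Here $S_s(g)$ is the smallest residual sum of squares among ARX models $(a,b)$ with $(I-a)^{-1}*b\equiv g$ modulo $z^s$. So the region is the image of a least-squares ellipsoid under this polynomial map. In particular, it is compact and connected.
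\end{rem}

\begin{rem} \label{rem5}
If the order is at most $n$ and $T\geq2n+1$, the first $2n+1$ Markov parameters determine the transfer function. Taking $s=2n+1$ then gives an exact confidence region for the transfer function, with $K$ and $\Sigma$ left unspecified.
\end{rem}

\subsection{Optimal Density and Confidence Region} \label{Sct4.2}

We return to open loop. A full description of the uncertainty is a probability density $f$ for $G$, computed from the data. We score it by the logarithmic loss
\begin{equation} \label{E25}
\ell_{\log}(\theta,f)=-\log f(G)-\tfrac{qT}{2}\log\det\Sigma .
\end{equation}
Similarly, the \emph{normalized volume} of a region for $G$ is its Lebesgue volume divided by $(\det\Sigma)^{qT/2}$. The terms in $\Sigma$ only remove the units of the output. Neither criterion involves $H$.

Let $\nu'=\nu+qT$, $\Phi=\Phi(Y)$ and $\Xi_g=\Xi(Y-gU)$, and let $L_g$ be the Cholesky factor of $S_T(g)$. Define
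\begin{equation} \label{E26}
\begin{split}
f^\circ(g)={}&\pi^{-d/2}\left(\frac{\det\Phi\Phi^\top}{\det\Xi_g\Xi_g^\top}\right)^{p/2}\\
&\times\prod_{i=1}^p\frac{\Gamma(\frac{\nu'+1-i}{2})\;L_{ii}^{\nu+p+1-2i}}{\Gamma(\frac{\nu+1-i}{2})\;(L_g)_{ii}^{\nu'+p+1-2i}} .
\end{split}
\end{equation}

\begin{thm} \label{Th4}
Let Assumption~\ref{As1} hold.
\begin{enumerate}
\item[(a)] The function $f^\circ$ is a probability density. Its risk $R_{\log}$ under \eqref{E25} is finite and the same for all systems, and $f^\circ$ is minimax over $\Theta$.
\item[(b)] For $0<\alpha<1$ there is a $\tau>0$, not depending on the system, such that
\begin{equation*}
\mathcal{R}^\circ=\{g:(\det S)^{qT/2}f^\circ(g)\geq\tau\}
\end{equation*}
has coverage exactly $1-\alpha$. Among regions with coverage at least $1-\alpha$ for all $\theta\in\Theta$, it minimizes the worst-case expected normalized volume.
\end{enumerate}
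\end{thm}
\begin{pf}
Let $\psi_\star=\hat F^{-1}*(G-\hat G)$, which is the first component of $Z^{-1}$. We first show that, given $\omega$, it has a density $f_\omega$ satisfying
\begin{equation} \label{E27}
f^\circ(g)=(\det S)^{-qT/2}f_\omega\big(\hat F^{-1}*(g-\hat G)\big).
\end{equation}
Hold the data fixed and draw $\tilde Z$ from the law of $Z$ given $\omega$. Then \eqref{E27} says that the first component $g$ of $\hat\theta\tilde Z^{-1}$ has density $f^\circ$.

Write the inverse of this element as $\zeta=\tilde Z\hat\theta^{-1}=(-V*g,V)$, so that $\zeta\cdot Y=\tilde Z\cdot\omega$. By \eqref{E11}, the law of $\tilde Z$ is proportional to $e^{-\nrm{\tilde Z\cdot\omega}^2/2}(\det\tilde Z_0)^{NT}\mu(d\tilde Z)$. A right translation multiplies both $\mu$ and the determinant by constants. Hence $\zeta$ has Lebesgue density proportional to $e^{-\nrm{\zeta\cdot Y}^2/2}\prod_i(V_0)_{ii}^{\nu-i}$.

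For a regressor $\Psi$ with $k'$ rows and $n=NT-k'$, define
\begin{equation*}
\mathcal{I}(X,\Psi)=\int e^{-\nrm{V_0X+\Delta'\Psi}^2/2}\prod_i(V_0)_{ii}^{n-i}\,d\Delta'\,dV_0 .
\end{equation*}
The normalizing constant for $\zeta$ is $\mathcal{I}(Y,\Phi)$. The substitution of $g$ for $-V*g$ has Jacobian $(\det V_0)^{qT}$, which turns $\nu$ into $\nu'$. Also, $\zeta\cdot Y=V*(Y-gU)$. So $g$ has density $\mathcal{I}(Y-gU,\Xi_g)/\mathcal{I}(Y,\Phi)$.

Let $L'$ be the Cholesky factor of the residual Gram matrix of $X$ regressed on $\Psi$. Integrate over $\Delta'$, and then substitute $V_0L'$ for $V_0$, a map with Jacobian $\prod_i(L'_{ii})^{p+1-i}$. The result is
\begin{equation*}
\mathcal{I}(X,\Psi)=\frac{c_0\,\pi^{pk'/2}}{(\det\Psi\Psi^\top)^{p/2}}\prod_{i=1}^p\frac{\Gamma(\frac{n+1-i}{2})}{(L'_{ii})^{n+p+1-2i}},
\end{equation*}
where $c_0$ depends only on $p$ and $NT$. The ratio of the two integrals is \eqref{E26}, which proves \eqref{E27}.

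By \eqref{E27}, $\ell_{\log}(\theta,f^\circ)=-\log f_\omega(\psi_\star)+qT\log\det Z_0$. Its law does not depend on $\theta$. It is integrable, because at $Y=\varepsilon$ and $g=0$ the random factors in \eqref{E26} are powers of chi-square variables and of polynomials in Gaussian variables.

Any other procedure $f$ corresponds, as in \eqref{E27}, to a density $\tilde f$ for $\psi_\star$ that depends on $(\hat\theta,\omega,u)$. With $\mathbb{P}$ and $\mathbb{Q}$ from Lemma~\ref{Lma3}, we have $\E_{\mathbb{Q}}[\tilde f(\psi_\star)/f_\omega(\psi_\star)]=1$. Jensen's inequality gives
\begin{equation*}
\E_{\mathbb{P}}\log\frac{\tilde f(\psi_\star)}{f_\omega(\psi_\star)}\leq\E_{\mathbb{P}}\log\frac{d\mathbb{P}}{d\mathbb{Q}}\leq\eta .
\end{equation*}
So the risk of $f$, averaged over the prior, is at least $R_{\log}-\eta$. This proves (a).

The function $f_\omega$ is positive, real analytic and nonconstant, so each set $\{f_\omega=\tau\}$ is null. Hence $f_\omega(\psi_\star)$ has a continuous law, and we let $\tau$ be its $\alpha$-quantile. Describe any region by its image $\mathcal{A}$ under $g\mapsto\hat F^{-1}*(g-\hat G)$, and let $v$ be the volume of $\mathcal{A}$. The normalized volume is a fixed multiple of $v\delta$, where $\delta=(\det Z_0)^{qT}/\E(\det Z_0)^{qT}$.

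Consider the loss $\mathbf{1}\{\psi_\star\notin\mathcal{A}\}+\tau v\delta$. For $\mathcal{R}^\circ$ its mean given $\omega$ is $\beta=1-\int(f_\omega-\tau)_+\leq1$. For any other region, truncate the second term of the loss at $c$. Under $\mathbb{Q}$, the truncated loss has mean, given $(\hat\theta,\omega)$, at least
\begin{equation*}
1-\int_{\mathcal{A}}f_\omega+\min(\tau v,1)\,\E\min(\delta,c)\geq\beta\,\E\min(\delta,c).
\end{equation*}
Apply Pinsker's inequality, and let $\eta\to0$ and then $c\to\infty$. The worst-case risk of the region is at least $\E\beta$. If its miss probability never exceeds $\alpha$, its worst-case value of $\E[v\delta]$ is therefore at least that of $\mathcal{R}^\circ$. \hfill $\blacksquare$
\end{pf}

\subsection{Cost of Estimating the Weighting Matrix} \label{Sct4.3}

Suppose for comparison that $F$ is known. Then $F^{-1}*Y=(F^{-1}*G)U+\varepsilon$ is a Gaussian location model. The minimax density is the Gaussian one centered at the optimally weighted estimate, by the same argument with a prior on $G$ alone. Its risk is $\frac d2\log(2\pi e)-\frac p2\E\log\det UU^\top$. For white input, Lemma~\ref{Lma2} evaluates this as
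\begin{equation} \label{E28}
R^*_{\log}=\frac d2\log\frac{2\pi e}{\sigma_u^2}-\frac p2\gamma_q .
\end{equation}
We measure the cost of not knowing $F$ by
\begin{equation*}
\kappa=\exp\big(2(R_{\log}-R^*_{\log})/d\big).
\end{equation*}
By \eqref{E28}, knowing the noise model is worth exactly a factor $\kappa$ in input power. Define
\begin{equation*}
\begin{split}
h(x)=\sum_{i=1}^p\Big[&\tfrac{x+1-2i}{2}\,\lambda(x+1-i)\\
&-\log\Gamma\big(\tfrac{x+1-i}{2}\big)-\tfrac x2\log(2e)\Big].
\end{split}
\end{equation*}

\begin{thm} \label{Th5}
For white input, $N\geq m$ and every $T$, the minimax logarithmic risk over $\Theta$ is
\begin{equation} \label{E29}
R_{\log}=R^*_{\log}+\frac p2(\gamma_p+\gamma_q-\gamma_m)+h(\nu')-h(\nu).
\end{equation}
If $N>m$, then for every $T$,
\begin{equation} \label{E30}
1\leq\kappa\leq\exp\Big(\frac{2p}{N-m}\Big),
\end{equation}
and for fixed $N>m$,
\begin{equation} \label{E31}
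\lim_{T\to\infty}\kappa=\frac{N-q}{N-m}\Big(\frac{N-p}{N-m}\Big)^{p/q}.
\end{equation}
\end{thm}
\begin{pf}
We evaluate $R_{\log}=-\E\log f^\circ(0)$ at $Y=\varepsilon$. By Theorem~\ref{Th1} and Remark~\ref{rem1}, $L_{ii}^2\sim\chi^2_{\nu+1-i}$ and $(L_0)_{ii}^2\sim\chi^2_{\nu'+1-i}$. Schur complements give
\begin{equation*}
\det\Phi\Phi^\top=\frac{\mathcal{D}(\col(u,\varepsilon))}{\det S},\quad \det\Xi_0\Xi_0^\top=\frac{\mathcal{D}(\varepsilon)}{\det S_T(0)} .
\end{equation*}
By Lemma~\ref{Lma2}, the logarithms of the two numerators have means $\gamma_m+qT\log\sigma_u^2$ and $\gamma_p$. Substituting in \eqref{E26}, and using $p(\nu'-\nu)=d$,
\begin{equation*}
R_{\log}=\frac d2\log\frac{2\pi e}{\sigma_u^2}+\frac p2(\gamma_p-\gamma_m)+h(\nu')-h(\nu).
\end{equation*}
This is \eqref{E29}.

Knowing $F$ cannot raise the minimax risk, so $\kappa\geq1$. For $x>1$, convexity gives
\begin{equation*}
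0<\lambda'(x)=\tfrac12\textstyle\sum_{n\geq0}(x/2+n)^{-2}\leq1/(x-1).
\end{equation*}
Let $N>m$. For $x\geq\nu>p$ we obtain
\begin{equation} \label{E32}
h'(x)=\tfrac12\textstyle\sum_{i}\big[(x+1-2i)\lambda'(x+1-i)-1\big]\leq0 .
\end{equation}
With $a=(N-m)t$, the terms of $\gamma_p+\gamma_q-\gamma_m$ with index $t$ add up to
\begin{equation} \label{E33}
\begin{split}
&\textstyle\sum_{i=1}^p\big[\lambda(a+qt+i)-\lambda(a+i)\big]\\
&\quad+\textstyle\sum_{i=1}^q\big[\lambda(a+pt+i)-\lambda(a+p+i)\big].
\end{split}
\end{equation}
This is at most $2pqt/a=2pq/(N-m)$. Summing over $t$ gives $R_{\log}-R^*_{\log}\leq pd/(N-m)$, which is \eqref{E30}.

As $x\to\infty$, $\lambda(x)=\log x+o(1)$ and $\lambda'(x)=1/x+\mathcal{O}(x^{-2})$. So, as $t\to\infty$, \eqref{E33} tends to $p\log\frac{N-p}{N-m}+q\log\frac{N-q}{N-m}$. By \eqref{E32}, $h'(x)=\mathcal{O}(1/x)$, so $h(\nu')-h(\nu)$ stays bounded as $T\to\infty$. Averaging over $t$ proves \eqref{E31}. \hfill $\blacksquare$
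\end{pf}

\begin{rem} \label{rem6}
For fixed $p$ and $q$, the upper bound in \eqref{E30} and the limit \eqref{E31} both equal $1+2n_y/N+\mathcal{O}(N^{-2})$, so the constant in \eqref{E30} is sharp. For any horizon, $N\geq n_u+n_y+2n_y/\epsilon$ rollouts ensure $\kappa\leq e^\epsilon$. This statement concerns the logarithmic risk, which measures uncertainty by volume. It does not bound the error in the worst direction.
\end{rem}

\section{Examples} \label{Sct5}

The examples below evaluate the formulas above and involve no simulation.

The first one shows that the correction in \eqref{E16} matters. Take a SISO system with white input, $T=2$ and $N\geq4$. Then $P$ is a scalar and
\begin{equation*}
W^\circ=I_N\otimes\begin{bmatrix}1+\hat H_1^2+SP/\nu&\ -\hat H_1\\ -\hat H_1&1\end{bmatrix}.
\end{equation*}
The plug-in cost is stationary at $\hat G$, and the correction adds a positive multiple of $\nrm{Y(0)-g_0u(0)}^2$. Hence $G^\circ=\hat G$ only if $\hat G_0=\langle u(0),Y(0)\rangle/\nrm{u(0)}^2$. However, \eqref{E7} gives
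\begin{equation*}
\hat G_0=\frac{\langle u(0),Y(0)\rangle+\langle v,Y(1)\rangle}{\nrm{u(0)}^2+\nrm{v}^2},
\end{equation*}
where $v$ is the component of $u(1)$ orthogonal to $u(0)$ and $Y(0)$. Almost surely $v\neq0$, so $\hat G_0$ has a continuous law given $u$ and $Y(0)$. Thus $G^\circ\neq\hat G$ almost surely. By Theorem~\ref{Th2}(b) and (d), $G^\circ$ has strictly smaller risk than the plug-in estimator at every system.

The second example uses the dimensions of the smallest experiments in \cite{He2024}, namely $N=50$ and $T=10$ with white input. Their error bound does not apply here, since it needs $N>80$. For a SISO system, Theorem~\ref{Th3} gives an exact region for $G$ from the $F$-distribution with $(10,481)$ degrees of freedom, and \eqref{E30} gives $\kappa<1.043$. With two inputs and two outputs, $\kappa<1.091$. Both bounds on $\kappa$ remain valid for every $T$. For long SISO experiments, \eqref{E31} becomes $((N-1)/(N-2))^2$, which is $4$ for three rollouts and about $1.27$ for ten.

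\section{Conclusion} \label{Sct6}

For Gaussian systems on innovations form that start at rest, the Markov parameters of the input and the noise form a group. With at least $n_u+n_y$ suitably excited rollouts, this gives exact distributions and exact confidence regions. It also gives a WLS estimator that is minimax over all orders for the Fisher-weighted error and, for white input, the exact cost in logarithmic risk of an unknown noise model. The argument does not cover a known bound on the order, random initial states, or the transient Kalman gain that arises when separate process and measurement noises act on a system at rest. Optimal finite-sample estimators for those cases are left for future work.

\end{document}
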